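\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,latexsym}

\def\ket#1{|#1\rangle}
\def\bra#1{\langle#1|}
\def\ip#1#2{\langle#1,#2\rangle}
\def\tr{{\rm Tr}}
\def\re{{\rm Re}\,}
\def\im{{\rm Im}\,}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\cD{{\cal D}}
\def\cL{{\cal L}}
\def\qed{\hfill$\Box$\medskip}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{center}
{\LARGE\bf Limits of uniformly optimum unbiased estimation for quantum Gaussian states under non-quadratic loss\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For the quantum Gaussian state with unknown complex amplitude and known thermal photon number $N>0$, Tsuda found unbiased estimators of uniformly minimum variance for the holomorphic, antiholomorphic and real-valued polynomials of the amplitude. Their classical counterparts are optimum for every convex loss. We show that this extension fails in the quantum model. Among the even convex losses of polynomial growth that vanish exactly at the origin, the quadratic forms are the only ones for which the amplitude, its real part or the energy has a uniformly optimum unbiased estimator. For the $p$-th absolute moment of the error, with $p\ge1$ and $p\ne2$, no non-constant polynomial has one. In fact, the worst-case ratio of the risk of an unbiased estimator to the local optimum is at least a constant $\gamma_p>1$ that depends only on $p$ and $N$. The best constant satisfies $\gamma_p^{2/p}\to(N+1/2)\log(1+1/N)$ as $p\to\infty$, and it has the exact order $N^{p/2-1}$ for $1\le p\le2$ and $N\le1$.
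\end{abstract}

\section{Introduction}

A problem of unbiased quantum estimation is specified by a family of states, a function of the parameter and a loss \cite{helstrom,holevo}. The best measurement usually depends on the true parameter. A uniformly optimum estimator, which is best at all parameter values at once, is therefore valuable when it exists.

The main examples come from the quantum Gaussian model. Yuen and Lax \cite{yuen-lax} and Holevo \cite{holevo} solved the problem for linear functions of the amplitude $\zeta$. Tsuda \cite{tsuda} proved quantum Bhattacharyya inequalities and obtained from them uniformly optimum estimators for all holomorphic, antiholomorphic and real-valued polynomials of $\zeta\in\C$. In particular, photon counting is optimum for the energy $|\zeta|^2$. Later, Gessner and Smerzi \cite{gessner} developed a hierarchy of bounds of Bhattacharyya and Barankin type, and the Barankin bounds have been evaluated for Gaussian states \cite{reichert,mukhopadhyay}. All these results concern quadratic loss, and Tsuda remarks that the variance may not always be the appropriate risk.

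In the classical Gaussian model, this restriction is harmless. By the theorem of Lehmann and Scheff\'e, the unbiased estimator of minimum variance is uniformly optimum for every convex loss \cite[Chapter 2]{lehmann}. The proof uses Jensen's inequality. It extends to commuting families of states, as observed by Salmon, Strelchuk and Arvidsson-Shukur \cite{salmon}. They also show that, for the squared error, only commuting families have a best measurement when biased estimators are included in the comparison. Tsuda's examples show that the unbiased problem behaves differently.

There is a reason to doubt a quantum Lehmann--Scheff\'e theorem. The operator form of Jensen's inequality needs operator convexity \cite{davis}, and an operator convex function on $\R$ is quadratic \cite[Chapter V]{bhatia}. However, this only says that a spectral measurement can be improved for some observable in some state. It does not decide what happens in a given mixed state, and it does not exclude that another measurement is uniformly optimum.

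In this article, we settle both points for the Gaussian model with complex amplitude, at every positive temperature. We consider even convex losses of polynomial growth that vanish exactly at the origin. First, we prove that each of $\re\zeta$, $\zeta$ and $|\zeta|^2$ has a uniformly optimum unbiased estimator only if the loss is quadratic. Second, for the $p$-th absolute moment, which is the risk in Barankin's classical theory \cite{barankin}, we treat all polynomials together. If $p\ge1$ and $p\ne2$, only the constants have uniformly optimum estimators. Thus no non-trivial case of Tsuda's theorem for the complex model extends to another exponent, even with a different estimator. The failure is by a factor that is bounded away from one, independently of the polynomial and of the number of copies. We determine the best such factor asymptotically for large $p$, and up to absolute constants for $p\le2$ at low temperature.

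Section 2 fixes the notation and recalls the quadratic case. Section 3 treats linear functions, and Section 4 treats polynomials. The proofs for these two sections are collected in Appendices A and B, respectively.

\section{Setup}

Let $\{e_n\}_{n=0}^\infty$ be the number basis, $\cD$ its linear span, and $a$ the annihilation operator. Inner products are linear in the second argument. Write $a=Q+iP$ with self-adjoint $Q$ and $P$, so that $[Q,P]=i/2$. Let $D(\zeta):=\exp(\zeta a^\dag-\bar\zeta a)$ and $\ket\alpha:=D(\alpha)e_0$. Throughout, $N>0$ is known, $\zeta\in\C$ is unknown, and the state is
\[
 \rho_\zeta:=\frac1{\pi N}\int e^{-|\alpha-\zeta|^2/N}\ket\alpha\bra\alpha\,d^2\alpha
 =D(\zeta)\rho_0D(\zeta)^\dag .
\]
We have $\rho_0=\sum_n\lambda_ne_ne_n^\dag$, where
\[
 \lambda_n:=\frac{e^{-\beta n}}{N+1},\qquad \beta:=\log\Big(1+\frac1N\Big).
\]
The homodyne measurement is the spectral measure of $Q$. Its outcome is distributed as $\re\zeta+\sigma Z$, where $Z$ is standard normal and $\sigma^2:=(2N+1)/4$. The heterodyne measurement $\ket\alpha\bra\alpha\,d^2\alpha/\pi$ has a complex normal outcome with mean $\zeta$ and variance $N+1$.

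Let $\Omega$ be $\R$ or $\C$, and let $g:\C\to\Omega$ be a polynomial of $\zeta$ and $\bar\zeta$. An estimator is a positive operator valued measure (POVM) $M$ on $\Omega$. It is unbiased if, for every $\zeta$, the integral $\int\omega\,\tr[\rho_\zeta M(d\omega)]$ converges absolutely and equals $g(\zeta)$. For example, one may apply the polynomial
\begin{equation}\label{eq:het}
 \tilde g:=\exp\big(-(N+1)\partial_\zeta\partial_{\bar\zeta}\big)g
\end{equation}
to the heterodyne outcome.

\medskip\noindent
{\bf Definition of the loss and the risk.}
A {\em loss} is a convex function $\ell$ on $\Omega$, of at most polynomial growth, such that $\ell(0)=0$ and $\ell(\omega)=\ell(-\omega)>0$ for $\omega\ne0$. It is {\em quadratic} if it is a quadratic form on the real vector space $\Omega$. The risk and the local optimum are
\[
 R_\zeta[M]:=\int\ell(\omega-g(\zeta))\,\tr[\rho_\zeta M(d\omega)],\qquad
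 R^*_\zeta(g):=\inf_{M\ {\rm unbiased}}R_\zeta[M].
\]
An unbiased $M$ is {\em uniformly optimum} if $R_\zeta[M]=R^*_\zeta(g)$ for all $\zeta$.

\medskip\noindent
{\bf Definition of \boldmath$B(g)$.}
Let $\ell_c:=\min(\ell,c)$, and put
\[
 B(g):=\sup_{\mu,\,c>0}\ \inf_M\iint\ell_c(\omega-g(\zeta))\,\tr[\rho_\zeta M(d\omega)]\,\mu(d\zeta).
\]
Here $\mu$ runs over the probability measures on $\C$, and $M$ runs over all estimators, biased or not. Every estimator satisfies $\sup_\zeta R_\zeta[M]\ge B(g)$.

\medskip
We recall the positive results that we need \cite{yuen-lax}, \cite[Chapter 6]{holevo}, \cite[Theorem 4]{tsuda}.

\begin{proposition}\label{prop}
Let $\ell$ be quadratic. For $\Omega=\R$, the homodyne measurement is uniformly optimum for $\re\zeta$, and the spectral measure of $a^\dag a-N$ is uniformly optimum for $|\zeta|^2$. For $\Omega=\C$, the POVM $D(\omega)\phi\phi^\dag D(\omega)^\dag d^2\omega/\pi$ is uniformly optimum for $\zeta$, where $\phi$ is a squeezed vacuum depending on $\ell$.
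\end{proposition}

\section{Non-quadratic loss for linear functions}

Suppose that $g$ is real-linear. Conjugating an estimator by $D(\zeta)$ and adding $g(\zeta)$ to its outcome preserves unbiasedness. Hence $R^*_\zeta(g)$ is a constant $R^*(g)$, and the strict inequality $R^*(g)<B(g)$ excludes a uniformly optimum estimator.

\subsection{The real part of the amplitude}

\begin{theorem}\label{th:1}
Let $\Omega=\R$. If the loss $\ell$ is not quadratic, then
\[
 R^*(\re\zeta)<E[\ell(\sigma Z)]=B(\re\zeta).
\]
Consequently, $\re\zeta$ has a uniformly optimum estimator if and only if $\ell$ is quadratic.
\end{theorem}

The proof is given in Appendix A.1.

\medskip
Thus, for a non-quadratic loss, the homodyne measurement is beaten at each point by an estimator that is unbiased on the whole plane. Thermal noise does not restore Jensen's inequality, however large $N$ is. The proof reduces the question to the positivity of a L\"owner kernel multiplied by a Gaussian. Kernels of this form occur in the Howland--Kato problem on positive commutators \cite{kato,froese}, where positivity is likewise linked with analytic continuation. We prove directly the case that we use.

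\subsection{The complex amplitude}

\begin{theorem}\label{th:2}
Let $\Omega=\C$ and $g(\zeta)=\zeta$. If the loss $\ell$ is not quadratic, then $R^*(g)<B(g)$. Consequently, $\zeta$ has a uniformly optimum estimator if and only if $\ell$ is quadratic.
\end{theorem}

The proof is given in Appendix A.2.

\medskip
The loss need not be rotation invariant, and this generality is used in the next section. We do not have to identify the best covariant measurement for such a loss. The proof improves it at one point, whatever it is.

\section{Application to polynomials of the amplitude}

Let $\Omega=\C$ and $\ell(\omega)=|\omega|^p$ with $p\ge1$. For real-valued $g$, the choice $\Omega=\R$ gives the same problem, since one can take the real part of the outcome. For a non-constant polynomial $g$, let $\Gamma_p(g)$ be the infimum of the numbers $\Gamma$ for which some unbiased $M$ satisfies
\begin{equation}\label{eq:Gamma}
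 R_\zeta[M]\le\Gamma R^*_\zeta(g)\qquad\mbox{for all }\zeta\in\C .
\end{equation}
Define
\[
 \gamma_p:=\inf\{\Gamma_p(g)\mid g\mbox{ is a non-constant polynomial of }\zeta,\bar\zeta\}.
\]
Proposition \ref{prop} gives $\gamma_2=1$.

\begin{theorem}\label{th:3}
For every $N>0$ and every $p\ge1$ with $p\ne2$, we have $\gamma_p>1$. In particular, no non-constant polynomial has a uniformly optimum estimator for the loss $|\omega|^p$.
\end{theorem}

\begin{theorem}\label{th:4}
For every $N>0$,
\begin{equation}\label{eq:large}
 \lim_{p\to\infty}\gamma_p^{2/p}=\Big(N+\frac12\Big)\log\Big(1+\frac1N\Big).
\end{equation}
For $1\le p\le2$ and $0<N\le1$,
\begin{equation}\label{eq:small}
 \frac{N^{p/2-1}}{40\pi}\le\gamma_p\le8N^{p/2-1}.
\end{equation}
\end{theorem}

These theorems are proved in Appendices B.1 and B.2.

\medskip
The limit (\ref{eq:large}) exceeds one, so $\gamma_p$ grows exponentially in $p$. This limit is the ratio of the Kubo--Mori--Bogoljubov Fisher information $2\beta$ to the SLD Fisher information $1/\sigma^2$. Hayashi \cite{hayashi} met the same two quantities in the large deviation theory of consistent estimators for many copies, where the first governs superefficient estimators and the second governs regular ones. Here they arise for a single copy under exact unbiasedness.

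Additional copies do not reduce the gap. Beam splitters transform $\rho_\zeta^{\otimes n}$ into $\rho_{\sqrt n\zeta}\otimes\rho_0^{\otimes(n-1)}$, and $g(\zeta/\sqrt n)$ is again a polynomial. Hence $\gamma_p$ has the same value for collective measurements on $n$ copies.

The proof of Theorem \ref{th:3} uses the homogeneity of the loss. For the energy, a different argument covers every loss in our class.

\begin{theorem}\label{th:5}
Let $\Omega=\R$. The energy $|\zeta|^2$ has a uniformly optimum estimator if and only if the loss $\ell$ is quadratic.
\end{theorem}

The proof is given in Appendix B.3.

\medskip
We do not know whether the conclusion of Theorem \ref{th:5} holds for every non-constant real-valued polynomial. We also make no non-existence claim for the model of \cite{tsuda} in which the amplitude is known to be real. Theorem \ref{th:1} does show that the homodyne measurement is nowhere optimum in that model for a non-quadratic loss, because there are more unbiased estimators there.

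\bigskip\bigskip
\noindent{\LARGE\bf Appendices}

\appendix
\section{Proofs of Theorems 1 and 2}

We begin with two lemmas. The first says that unbiasedness fixes the first moment of a POVM, with no assumption on its second moment.

\begin{lemma}\label{lem:moment}
Let $M$ be unbiased for a polynomial $g$, and let $T$ be the polynomial of $a,a^\dag$ with $\tr[\rho_\zeta T]=g(\zeta)$. Then
\[
 \int\omega\,\ip\psi{M(d\omega)\psi'}=\ip\psi{T\psi'}\qquad(\psi,\psi'\in\cD).
\]
\end{lemma}

\noindent{\bf Proof.}
Since $e_ne_n^\dag\le\rho_0/\lambda_n$, the Schwarz inequality gives
\[
 \int|\omega|\,|\ip{e_m}{M(d\omega)e_n}|\le(\lambda_m\lambda_n)^{-1/2}\int|\omega|\,\tr[\rho_0M(d\omega)].
\]
Thus $t_{mn}:=\int\omega\ip{e_m}{M(d\omega)e_n}$ exists, and
\[
 t(\alpha):=\int\omega\bra\alpha M(d\omega)\ket\alpha
 =e^{-|\alpha|^2}\sum_{m,n}t_{mn}\frac{\bar\alpha^m\alpha^n}{\sqrt{m!n!}}
\]
with an everywhere convergent series. By Fubini's theorem, both $t(\alpha)$ and $\bra\alpha T\ket\alpha$ have expectation $g(\zeta)$ under the complex normal law with mean $\zeta$ and variance $N$. This family of laws is complete, so the two continuous functions coincide. Compare their Taylor coefficients.
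\qed

The second lemma allows us to ignore second-order errors when we perturb an estimator. We write $\delta_t$ for the point mass at $t$.

\begin{lemma}\label{lem:repair}
Let $g=\re\zeta$ with $\Omega=\R$, or $g=\zeta$ with $\Omega=\C$. Let $F$ and $G\ge0$ be bounded operators, with $F=F^\dag$ if $\Omega=\R$. Suppose that, for small $\epsilon>0$, there are unnormalized positive operator valued measures $M_\epsilon$ such that
\begin{align*}
 &M_\epsilon(\Omega)=I+\epsilon^2G,\\
 &\int\omega\,\tr[\rho_\zeta M_\epsilon(d\omega)]=g(\zeta)+\epsilon^2\tr[\rho_\zeta F]\quad\mbox{for all }\zeta,\\
 &\int\ell(\omega)\,\tr[\rho_0M_\epsilon(d\omega)]=r+r'\epsilon+O(\epsilon^2).
\end{align*}
If $R^*(g)\ge r$, then $r'\ge0$.
\end{lemma}

\noindent{\bf Proof.}
Put $b:=\|G\|+3$. Let $M_1$ be the homodyne or heterodyne measurement with its outcome multiplied by $b$, so that its mean is $bg(\zeta)$. Write $-(1-b\epsilon^2)F=F_2+iF_3$ with self-adjoint $F_2,F_3$. Let $M_2$ be the spectral measure of $F_2$, and let $M_3$ be that of $iF_3$. For small $\epsilon$, the measure
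\[
 (1-b\epsilon^2)M_\epsilon+\epsilon^2(M_1+M_2+M_3)
 +\epsilon^2\big(\|G\|-(1-b\epsilon^2)G\big)\delta_0
\]
is an unbiased POVM. Its risk at $0$ is $r+r'\epsilon+O(\epsilon^2)$.
\qed

\subsection{Proof of Theorem 1}

\subsubsection*{The value of \boldmath$B(\re\zeta)$}

The homodyne measurement gives $B(\re\zeta)\le E[\ell(\sigma Z)]$. For the converse, let $\theta=\re\zeta$ and $\im\zeta$ be independent centered normal variables of variance $\tau$. Averaging $\rho_\zeta$ over $\im\zeta$ gives the Gaussian state in which $(Q,P)$ has mean $(\theta,0)$ and variances $(\sigma^2,\sigma^2+\tau)$. Put $\eta:=1/(16(\sigma^2+\tau))$. This state is a mixture of the pure squeezed states with mean $(\xi,0)$ and variances $(\eta,\sigma^2+\tau)$, where $\xi$ is normal with mean $\theta$ and variance $\sigma^2-\eta>0$.

Every POVM therefore acts as a randomized classical estimator based on $\xi$. Given $\xi$, the variable $\theta$ is normal with variance
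\[
 s^2=\big(\tau^{-1}+(\sigma^2-\eta)^{-1}\big)^{-1}.
\]
The function $\ell_c$ is even and nondecreasing on $[0,\infty)$. Its posterior expectation is thus minimized at the posterior mean, and the Bayes risk is at least $E[\ell_c(sZ)]$. Letting $\tau\to\infty$ and then $c\to\infty$, we obtain $B(\re\zeta)\ge E[\ell(\sigma Z)]$.

\subsubsection*{Improvement of the homodyne measurement}

Assume that $R^*(\re\zeta)\ge E[\ell(\sigma Z)]$. We show that $\ell$ is quadratic. Represent $Q$ as multiplication by $x$ on $L^2(\R)$, and let $E_Q$ be its spectral measure. The integral kernel of $\rho_0$ has the form
\[
 f(x)f(y)e^{-\kappa(x-y)^2},\qquad \kappa=2\sigma^2-\frac1{8\sigma^2},
\]
where $f$ is a positive Gaussian function.

Fix $t\in\R$ and a real $v\in C_c^\infty(\R)$. Let $K$ be the operator with the principal value kernel
\[
 K(x,y)=v(x)v(y)\frac{y-t}{x-y}.
\]
The Hilbert transform is bounded and $v$ has compact support, so $K$, $QK$ and $\ell(Q)K$ are bounded. Addition of the kernels gives
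\[
 K+K^\dag=-vv^\dag,\qquad QK+(QK)^\dag=-t\,vv^\dag .
\]
Hence
\[
 M_\epsilon(d\omega):=(I+\epsilon K)^\dag E_Q(d\omega)(I+\epsilon K)+\epsilon\,vv^\dag\delta_t(d\omega)
\]
satisfies the hypotheses of Lemma \ref{lem:repair}, with $G=K^\dag K$, $F=K^\dag QK$ and $r=E[\ell(\sigma Z)]$. With $u:=fv$, the conclusion $r'\ge0$ reads
\begin{equation}\label{eq:pos}
 \iint e^{-\kappa(x-y)^2}\Lambda_\ell(x,y,t)\,u(x)u(y)\,dx\,dy\ge0,
\end{equation}
where
\[
 \Lambda_\ell(x,y,t):=\ell(t)+\frac{(y-t)\ell(x)-(x-t)\ell(y)}{x-y}.
\]
This holds for all $t$ and all real $u\in C_c^\infty(\R)$. The kernel $\Lambda_\ell$ is polynomially bounded, because the derivative of a convex function of polynomial growth has polynomial growth.

Condition (\ref{eq:pos}) is linear in $\ell$. It is also invariant under translations of $\ell$, as one sees by translating $x,y,t$ together. It therefore holds for the convolution $h$ of $\ell$ with the standard normal density, which is an entire function. Put $t=0$ and $\varphi(z):=(h(z)-h(0))/z$. The kernel in (\ref{eq:pos}) becomes
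\[
 k(x,y)=e^{-\kappa(x-y)^2}\,xy\,\frac{\varphi(x)-\varphi(y)}{x-y},
\]
and it is entire on $\C^2$. Letting $u$ approximate finite combinations of derivatives of $\delta_0$, we see that the real symmetric matrix of its Taylor coefficients is positive semidefinite. Thus $k(z,\bar z)\ge0$ for all $z\in\C$. This means that $\im\varphi(z)\ge0$ whenever $\im z>0$.

Write $\varphi(z)=\sum_nc_nz^n$ with real $c_n$. Since $|\sin n\theta|\le n\sin\theta$ on $[0,\pi]$, we have for $n\ge2$ and $s>0$
\[
 0\le\frac2\pi\int_0^\pi\im\varphi(se^{i\theta})\,(n\sin\theta\pm\sin n\theta)\,d\theta=nc_1s\pm c_ns^n .
\]
Letting $s\to\infty$ gives $c_n=0$. Hence $h$ is a polynomial of degree at most two. So is $\ell$, because Gaussian convolution is injective on functions of polynomial growth and bijective on such polynomials. As $\ell$ is even and $\ell(0)=0$, it is quadratic. Together with Proposition \ref{prop}, this proves the theorem.
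\qed

\subsection{Proof of Theorem 2}

Here $g(\zeta)=\zeta$. We use the orthogonality relation \cite[Chapter 3]{holevo}
\begin{equation}\label{eq:orth}
 \frac1\pi\int D(\omega)\chi\phi^\dag D(\omega)^\dag d^2\omega=\ip\phi\chi I,
\end{equation}
which holds weakly for all vectors $\phi,\chi$. For a unit vector $\phi$, the POVM $M_\phi(d\omega):=D(\omega)\phi\phi^\dag D(\omega)^\dag d^2\omega/\pi$ has the constant risk
\[
 q(\phi):=\frac1\pi\int\ell(\omega)\ip\phi{\rho_\omega\phi}\,d^2\omega .
\]
The next lemma is a form of the quantum Hunt--Stein principle \cite{holevo,wang}. We include a proof of the version that we need.

\begin{lemma}\label{lem:HS}
There is a unit vector $\phi$ such that $q(\phi)$ is finite and $q(\phi)\le B(g)$.
\end{lemma}

\noindent{\bf Proof.}
A loss grows at least linearly at infinity, so $c-\ell_c$ has compact support. Hence
\[
 W_c:=\frac1\pi\int(c-\ell_c(\omega))\rho_\omega\,d^2\omega
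\]
is a positive trace class operator. We first show that $B(g)\ge c-\|W_c\|$.

Let $\mu$ be uniform on the disc $|\zeta|\le s$. Fix $\eta>0$, and let $\Pi$ be the projection onto the $e_n$ with $n<(1+\eta)s^2$. In the state $\rho_\zeta$, the photon number has mean $|\zeta|^2+N$ and variance $(2N+1)|\zeta|^2+N(N+1)$. By Chebyshev's inequality,
\[
 \|\rho_\zeta-\Pi\rho_\zeta\Pi\|_1\le2\big(\tr[\rho_\zeta(I-\Pi)]\big)^{1/2}\to0\qquad(s\to\infty)
\]
uniformly on the disc. Replace $\rho_\zeta$ by $\Pi\rho_\zeta\Pi$, and then extend the integral over $\zeta$ to the plane. Uniformly in $M$, this gives
\begin{align*}
 &\iint(c-\ell_c(\omega-\zeta))\,\tr[\rho_\zeta M(d\omega)]\,\mu(d\zeta)\\
 &\quad\le s^{-2}\int\tr[D(\omega)W_cD(\omega)^\dag\,\Pi M(d\omega)\Pi]+o(1)
 \le(1+\eta)\|W_c\|+o(1).
\end{align*}
Let $s\to\infty$ and then $\eta\to0$ to get the claim.

Define $q_c$ like $q$, with $\ell_c$ in place of $\ell$. Since $\int\rho_\omega d^2\omega/\pi=I$, we have $q_c(\phi)=c\|\phi\|^2-\ip\phi{W_c\phi}$. Its minimum on unit vectors is $c-\|W_c\|$, attained at some $\phi_c$. Thus $b:=\sup_c(c-\|W_c\|)$ satisfies $b\le B(g)$ and $b\le q(e_0)<\infty$.

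Let $\phi$ be a weak limit of $\phi_c$ along a sequence $c\to\infty$. For $c'\le c$ we have $q_{c'}(\phi_c)\le b$. Since $W_{c'}$ is compact, the limit of this inequality is
\[
 c'(1-\|\phi\|^2)+q_{c'}(\phi)\le b .
\]
Letting $c'\to\infty$, we obtain $\|\phi\|=1$ and $q(\phi)\le b$.
\qed

Take this $\phi$ and assume that $R^*(g)\ge q(\phi)$. It is enough to show that $\ell$ is quadratic.

\subsubsection*{The first-order condition}

Let $\phi':=(-1)^{a^\dag a}\phi$. The errors of $M_\phi$ and $M_{\phi'}$ are integrable, and their laws are reflections of each other. Hence $(M_\phi+M_{\phi'})/2$ is unbiased and has risk $q(\phi)$. Take $\alpha\in\C$, and take $\chi\in\cD$ such that
\begin{equation}\label{eq:chi}
 \ip\phi\chi=\ip\phi{Q\chi}=\ip\phi{P\chi}=0 .
\end{equation}
The vector $\rho_0^{-1}\ket\alpha$ is a multiple of a coherent vector, so $K:=\rho_0^{-1}\ket\alpha\bra\alpha$ is bounded. So are $Ka$ and $Ka^\dag$. Moreover, $\|KD(\omega)\chi\|$ has Gaussian decay in $\omega$. Define
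\[
 M_\epsilon(d\omega):=\frac{\psi_\omega\psi_\omega^\dag}{2\pi}\,d^2\omega+\frac12M_{\phi'}(d\omega),\qquad
 \psi_\omega:=D(\omega)\phi+\epsilon KD(\omega)\chi .
\]
We have $\omega D(\omega)=[a,D(\omega)]$ and $\bar\omega D(\omega)=[a^\dag,D(\omega)]$. Thus (\ref{eq:orth}) and (\ref{eq:chi}) show that the integrals of $KD(\omega)\chi\phi^\dag D(\omega)^\dag$ against $1$, $\omega$ and $\bar\omega$ vanish. The total mass and the mean of $M_\epsilon$ therefore have no term of order $\epsilon$. Their terms of order $\epsilon^2$ are given by bounded operators. Lemma \ref{lem:repair} applies, and yields
\[
 \re\int\ell(\omega)\,\langle D(\omega)\phi\ket\alpha\bra\alpha D(\omega)\chi\rangle\,d^2\omega\ge0 .
\]
We may multiply $\chi$ by any phase, so the integral is zero. Since $\alpha$ is arbitrary,
\begin{equation}\label{eq:conv}
 \ell*w=0,\qquad w(z):=\langle\phi\ket z\bra z\chi\rangle .
\end{equation}
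The function $w$ is a Schwartz function, because $\bra z\chi\rangle$ is a polynomial times a Gaussian and all derivatives of $\langle\phi\ket z$ are polynomially bounded.

Regard $\phi$ as a function in $L^2(\R)$, and let
\[
 \cL:={\rm span}\{\phi,Q\phi,P\phi\}
\]
in the space of tempered distributions. Since $\cD$ is dense in the Schwartz space, a tempered distribution orthogonal to all $\chi$ satisfying (\ref{eq:chi}) belongs to $\cL$. Rotating the pair $(Q,P)$ does not change $\cL$. We may thus rotate the plane when convenient, and represent the new $Q$ by multiplication by $x$.

\subsubsection*{The loss is a polynomial}

The Fourier transform of $w$ is
\[
 \frac1\pi\int w(z)e^{k\bar z-\bar kz}\,d^2z=e^{-|k|^2/2}\ip\phi{D(k)\chi}.
\]
By (\ref{eq:conv}), it vanishes on the support of the Fourier transform of $\ell$. This support is symmetric. If it contains a point $k\ne0$, then $D(k)\phi$ and $D(-k)\phi$ lie in $\cL$. After a rotation, $D(\pm k)=e^{\pm isx}$ with real $s\ne0$. But $\phi$, $x\phi$, $e^{isx}\phi$ and $e^{-isx}\phi$ are linearly independent, since a non-zero analytic function has only isolated zeros. This contradicts $\dim\cL\le3$. Hence the support is $\{0\}$, and $\ell$ is an even polynomial.

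\subsubsection*{The degree is two}

Suppose that $\ell$ has degree $d\ge4$, and write $z=x+iy$. Some derivative of $\ell$ of order $d-3$ is the sum of a non-zero real cubic form $f(x,y)$ and a linear form. Let $h$ be this derivative or one of its two first derivatives. Differentiating (\ref{eq:conv}) at the origin and using the parity of $h$, we get
\[
 0=\frac1\pi\int h(z)w(z)\,d^2z=\ip\phi{T_h\chi},
\]
where $T_h$ is the anti-normally ordered operator with symbol $h$. Thus $T_h\phi\in\cL$. Reordering a monomial of degree at most three in $Q,P$ changes it by terms of degree at most one, and these map $\phi$ into $\cL$. Consequently, for any ordering,
\begin{equation}\label{eq:three}
 f(Q,P)\phi,\quad f_x(Q,P)\phi,\quad f_y(Q,P)\phi\ \in\ \cL .
\end{equation}

Suppose first that the quadratic forms $f_x$ and $f_y$ are coprime. The map $(l_1,l_2)\mapsto l_1f_x+l_2f_y$, from pairs of linear forms to cubic forms, is then injective. It is onto because both spaces have dimension four. Let $\cL_2$ be the space obtained by applying the polynomials of degree at most two in $Q,P$ to $\phi$. By (\ref{eq:three}), every cubic monomial maps $\phi$ into $\cL_2$. Hence the finite-dimensional space $\cL_2$ is invariant under $Q$. This is impossible, since the functions $x^n\phi$ are linearly independent.

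Therefore $f_x$ and $f_y$ have a common factor, and $f$ has a repeated linear factor. For a real cubic, this factor is proportional to a real one. After a rotation, $f=x^2(c_1x+c_2y)$. One of $f_x,f_y$ is now a non-zero multiple of $x^2$, so $x^2\phi\in\cL$. It follows that
\[
 \cL={\rm span}\{\phi,x\phi,x^2\phi\},
\]
and that $P\phi=u(x)\phi$ for a polynomial $u$ of degree exactly two. By (\ref{eq:three}), $\cL$ contains $x^2(c_1x+c_2u(x))\phi$. The polynomial factor here has degree three or four, which is a contradiction. Hence $\ell$ is quadratic. Together with Proposition \ref{prop}, this proves the theorem.
\qed

\section{Proofs of Theorems 3, 4 and 5}

\subsection{Proof of Theorem 3}

Far from the origin, a polynomial is nearly linear on the scale of the noise. The following lemma makes this precise.

\begin{lemma}\label{lem:linear}
Let $p\ge1$, and suppose that $\gamma_p$ is finite. There is a real-linear map $A:\C\to\C$ of operator norm one such that
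\[
 B(A)\le\gamma_pR^*(A).
\]
\end{lemma}

\noindent{\bf Proof.}
Choose non-constant polynomials $g_j$ and unbiased estimators $M_j$ that satisfy (\ref{eq:Gamma}) with constants $\Gamma_j\to\gamma_p$. The property (\ref{eq:Gamma}) is preserved when we replace $g_j$ by
\[
 \frac{g_j(\zeta_j+\zeta)-g_j(\zeta_j)}{\|dg_j(\zeta_j)\|}
\]
and transform $M_j$ accordingly. Here $dg_j$ is the real differential. If $g_j$ has degree $d$, take $\zeta_j$ on a ray on which its leading homogeneous part has non-zero differential. Along this ray, $\|dg_j(\zeta_j)\|$ has the exact order $|\zeta_j|^{d-1}$, and all higher derivatives are $O(|\zeta_j|^{d-2})$. The non-linear coefficients of the new polynomial can therefore be made as small as we wish.

Choose each $\zeta_j$ far enough out, and pass to a subsequence on which the linear parts converge. We may then assume that $g_j=A+h_j$, where $\|A\|=1$ and
\[
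 E_\zeta\big[|\tilde h_j(\alpha)|^p\big]\to0\qquad\mbox{for every }\zeta .
\]
Here $\alpha$ is the heterodyne outcome, and $\tilde h_j$ is defined by (\ref{eq:het}). In particular, $h_j\to0$ pointwise.

Fix $\zeta$ and $0<\eta<1$. Let $M$ be unbiased for $A$, with outcome $\omega$. Consider the estimator that reports
\[
 \begin{cases}
 g_j(\zeta)+(\omega-A\zeta)/(1-\eta)&\mbox{with probability }1-\eta,\\
 g_j(\zeta)+(\tilde h_j(\alpha)-h_j(\zeta))/\eta&\mbox{with probability }\eta .
 \end{cases}
\]
Its mean at any point $\zeta'$ is $g_j(\zeta')$. Its risk at $\zeta$ tends to $(1-\eta)^{1-p}R_\zeta[M]$ as $j\to\infty$. Since $M$ and $\eta$ are arbitrary,
\begin{equation}\label{eq:limsup}
 \limsup_{j\to\infty}R^*_\zeta(g_j)\le R^*(A).
\end{equation}

Now fix $\mu$ and $c$. The function $\ell_c$ is bounded and uniformly continuous, and $g_j\to A$ pointwise. Hence
\[
 \iint\ell_c(\omega-A\zeta)\,\tr[\rho_\zeta M_j(d\omega)]\,\mu(d\zeta)
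 \le\int\min\big(c,\Gamma_jR^*_\zeta(g_j)\big)\,\mu(d\zeta)+o(1).
\]
By (\ref{eq:limsup}) and Fatou's lemma, the upper limit of the right side is at most $\gamma_pR^*(A)$.
\qed

Let $p\ne2$. We may assume that $\gamma_p$ is finite, and take $A$ from Lemma \ref{lem:linear}. If $A$ is invertible, estimating $A\zeta$ is the same as estimating $\zeta$ with the loss $|A\omega|^p$. This loss is not quadratic, so Theorem \ref{th:2} gives $R^*(A)<B(A)$. If $A$ has rank one, projection of the outcome onto the range of $A$ preserves unbiasedness and does not increase the loss. Up to rotations, the problem is then that of $\re\zeta$, and Theorem \ref{th:1} gives the same strict inequality. In both cases $\gamma_p>1$.
\qed

\subsection{Proof of Theorem 4}

Let $m_p:=E[|\sigma Z|^p]$. Write $R^*_{\R}$ and $R^*_{\C}$ for the local optima of $\re\zeta$ and $\zeta$. We claim that
\begin{equation}\label{eq:sandwich}
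 \frac{m_p}{R^*_{\C}}\le\gamma_p\le\frac{m_p}{R^*_{\R}} .
\end{equation}
The homodyne measurement gives the upper bound, which is finite by (\ref{eq:low1}) below. For the lower bound, take $A$ from Lemma \ref{lem:linear}. Applying $A$ to an estimator of $\zeta$ shows that $R^*(A)\le R^*_{\C}$. Since $\|A\|=1$, there are complex numbers $u,v$ of modulus one with $\re(\bar uA\zeta)=\re(\bar v\zeta)$. Projecting the outcome in the direction $u$, we obtain $B(A)\ge B(\re\zeta)=m_p$, where the equality is the first part of Appendix A.1. This proves (\ref{eq:sandwich}).

\subsubsection*{Lower bounds for \boldmath$R^*_{\R}$}

Let $M$ be unbiased for $\re\zeta$. For $L\ge1$, put $\psi:=(e_n+\dots+e_{n+L})/\sqrt{L+1}$. Then
\[
 \ip\psi{Q\psi}\ge\frac{L\sqrt n}{L+1},\qquad \psi\psi^\dag\le\frac{\rho_0}{\lambda_{n+L}} .
\]
By Lemma \ref{lem:moment}, the probability measure $\ip\psi{M(d\omega)\psi}$ has mean $\ip\psi{Q\psi}$. Jensen's inequality gives
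\begin{equation}\label{eq:low1}
 R^*_{\R}\ge\lambda_{n+L}\Big(\frac{L\sqrt n}{L+1}\Big)^p .
\end{equation}
Take $n=\lfloor p/(2\beta)\rfloor$. Letting $p\to\infty$ and then $L\to\infty$, we obtain
\begin{equation}\label{eq:low2}
 \liminf_{p\to\infty}\frac{(R^*_{\R})^{2/p}}p\ge\frac1{2e\beta}.
\end{equation}

Next let $1\le p\le2$. Put $\nu:=\tr[\rho_0M]$, and let $f_n$ be the density of $\ip{e_n}{Me_n}$ with respect to $\nu$. Then $f_n\le1/\lambda_n$ and $\int f_n\,d\nu=1$. Lemma \ref{lem:moment} and the inequalities of Schwarz and H\"older give
\begin{align*}
 \frac12=\ip{e_0}{Qe_1}&\le\int|\omega|\sqrt{f_0f_1}\,d\nu
 \le\lambda_0^{-1/2}\lambda_1^{1/2-1/p}\int|\omega|f_1^{1-1/p}\,d\nu\\
 &\le\lambda_0^{-1/2}\lambda_1^{1/2-1/p}R_0[M]^{1/p}.
\end{align*}
For $N\le1$, it follows that
\begin{equation}\label{eq:low3}
 R^*_{\R}\ge2^{-p}\lambda_0^{p/2}\lambda_1^{1-p/2}\ge N^{1-p/2}/8 .
\end{equation}

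\subsubsection*{Upper bounds for \boldmath$R^*_{\C}$}

Let $v_n$ $(n\ge0)$ be non-negative unit vectors in $\ell^2(\mathbb Z)$, and let $r_j$ be real numbers with
\begin{equation}\label{eq:shift}
 \sum_jr_jv_{n-1}(j)v_n(j)=\sqrt n\qquad(n\ge1).
\end{equation}
Put $\psi_{j,\theta}:=\sum_nv_n(j)e^{in\theta}e_n$. Perform the POVM $\psi_{j,\theta}\psi_{j,\theta}^\dag\,d\theta/(2\pi)$ on $\mathbb Z\times[0,2\pi)$, and report $r_je^{i\theta}$. By (\ref{eq:shift}), the first moment of this estimator is $a$. Its risk at $0$ is
\[
 \sum_{n,j}\lambda_nv_n(j)^2|r_j|^p .
\]
In the two choices below, $v_n(j)$ decays geometrically in $|n-j|$ and $r_j=O(\sqrt{|j|+1})$. Thus the $\psi_{j,\theta}$ are vectors, the mean converges absolutely in every $\rho_\zeta$, and the estimator is unbiased. In both cases $0<t<1$, and (\ref{eq:shift}) is a telescoping sum.

For large $p$, take
\[
 v_n(j)=\sqrt{1-t^2}\,t^{n-j}\quad(j\le n),\qquad
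 r_j=\frac{\sqrt{j+1}-t^2\sqrt j}{t(1-t^2)}\quad(j\ge0),
\]
with all other values zero. For $j\le n$ we have $|r_j|\le\sqrt n/t+1/(t(1-t^2))$. The law $(\lambda_n)$ is that of the integer part of an exponential variable of rate $\beta$. By Minkowski's inequality,
\[
 (R^*_{\C})^{1/p}\le\frac1{t\sqrt\beta}\Big(\int_0^\infty x^{p/2}e^{-x}dx\Big)^{1/p}+\frac1{t(1-t^2)} .
\]
Apply Stirling's formula and then let $t\to1$. The result is
\begin{equation}\label{eq:up1}
 \limsup_{p\to\infty}\frac{(R^*_{\C})^{2/p}}p\le\frac1{2e\beta}.
\end{equation}
Since $m_p^{2/p}/p\to\sigma^2/e$, the bounds (\ref{eq:sandwich}), (\ref{eq:low2}) and (\ref{eq:up1}) give $\gamma_p^{2/p}\to2\beta\sigma^2$. This is (\ref{eq:large}).

For $1\le p\le2$ and $N\le1$, take $t^2=N/(N+1)\le1/2$ and
\[
 v_n(j)=\sqrt{1-t^2}\,t^{j-n}\quad(j\ge n),\qquad
 r_j=\frac{\sqrt j-t^2\sqrt{j+1}}{t(1-t^2)}\quad(j\ge0),
\]
again with all other values zero. Then $|r_0|\le2t$, and $|r_j|\le2\sqrt j/t$ for $j\ge1$. In the state $\rho_0$, the index $j$ is a sum of two geometric variables of mean $N$. Using $j^{p/2}\le j$ and $N/2\le t^2\le N$, we get
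\[
 R^*_{\C}\le(2t)^p+(2/t)^p\,2N\le20N^{1-p/2}.
\]
In this range $1/4\le\sigma^2\le3/4$, so $1/(2\pi)\le m_p\le1$. Now (\ref{eq:small}) follows from (\ref{eq:sandwich}) and (\ref{eq:low3}).
\qed

\subsection{Proof of Theorem 5}

Sufficiency is contained in Proposition \ref{prop}. Assume that $M$ is uniformly optimum for $g=|\zeta|^2$.

\subsubsection*{Reduction to photon counting}

The value $R^*_\zeta(g)$ depends only on $|\zeta|$, and the average of $\rho_\zeta$ over the phase of $\zeta$ is its diagonal part. Lemma \ref{lem:moment} and Jensen's inequality give
\begin{align*}
 R^*_\zeta(g)&=\sum_n\ip{e_n}{\rho_\zeta e_n}\int\ell(\omega-|\zeta|^2)\ip{e_n}{M(d\omega)e_n}\\
 &\ge\sum_n\ip{e_n}{\rho_\zeta e_n}\,\ell(n-N-|\zeta|^2).
\end{align*}
The last sum is the risk of photon counting. Hence photon counting is uniformly optimum as well.

\subsubsection*{A modification on two levels}

Fix $k\in\{1,2\}$ and $x\in\R$, and put $d:=k/2$. For large $n$, choose $\zeta>0$ such that $n+d-N-\zeta^2=x$. Let
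\[
 u:=\frac{e_{n+k}+e_n}{\sqrt2},\qquad w:=\frac{e_{n+k}-e_n}{\sqrt2}.
\]
On the span of these vectors, $a^\dag a-(n+d)$ acts as $d(uw^\dag+wu^\dag)$. Let $\nu$ be a finitely supported probability measure with mean zero and variance $s^2>d^2$. Then
\begin{equation}\label{eq:two}
 \Big(u+\frac{yd}{s^2}w\Big)\Big(u+\frac{yd}{s^2}w\Big)^\dag\nu(dy)
 +\Big(1-\frac{d^2}{s^2}\Big)ww^\dag\delta_{y_0}(dy)
\end{equation}
is a POVM on this span. Its first moment is $d(uw^\dag+wu^\dag)$ plus a multiple of $ww^\dag$. Choose $y_0$, independently of $n$, so that this multiple vanishes. Use (\ref{eq:two}) with the outcome $n+d-N+y$ on the span, and use photon counting on its orthogonal complement. The resulting estimator is unbiased, and its error on the span is $x+y$.

We claim that the compression of $\rho_\zeta$ to the span, divided by its trace, tends to $uu^\dag$ in the basis $u,w$ as $n\to\infty$. For $\alpha=\zeta+z$,
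\[
 2|\langle w\ket\alpha|^2=|\langle e_n\ket\alpha|^2\,
 \Big|\frac{\alpha^k}{\sqrt{(n+1)\cdots(n+k)}}-1\Big|^2 .
\]
The last factor is $O((1+|z|)^{2k}/n)$. By Stirling's formula, the Poisson probability $|\langle e_n\ket\alpha|^2$ is at most $n^{-1/2}$ for all $z$, and it is at least a constant times $n^{-1/2}$ for $|z|\le1$. Integrating over $z$, we see that $\ip w{\rho_\zeta w}=O(n^{-3/2})$, whereas $\ip{e_n}{\rho_\zeta e_n}$ has the order $n^{-1/2}$. This proves the claim.

The modified estimator cannot have a smaller risk than photon counting. In the limit $n\to\infty$, we obtain
\begin{equation}\label{eq:twopoint}
 \int\ell(x+y)\,\nu(dy)\ge\frac{\ell(x-d)+\ell(x+d)}2\qquad(x\in\R).
\end{equation}
By dilating $\nu$ and using continuity, this also holds when $s^2=d^2$.

\subsubsection*{The functional equation}

The convolution $h$ of $\ell$ with the standard normal density is smooth and also satisfies (\ref{eq:twopoint}). For $t>0$, let $\nu$ have the masses $1/(1+t^2)$ at $td$ and $t^2/(1+t^2)$ at $-d/t$. It has mean zero and variance $d^2$. Equality holds in (\ref{eq:twopoint}) at $t=1$, so the derivative in $t$ vanishes there. After a shift of $x$, this says that
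\begin{equation}\label{eq:trap}
 h(x+k)-h(x)=\frac k2\big(h'(x)+h'(x+k)\big)\qquad(x\in\R,\ k=1,2).
\end{equation}
Write $\Delta h(x):=h(x+1)-h(x)$. Comparing (\ref{eq:trap}) for $k=2$ with two consecutive instances for $k=1$, we get $\Delta^2h'=0$. The case $k=1$ reads
\begin{equation}\label{eq:trap1}
 \Delta h=h'+\Delta h'/2 .
\end{equation}
Applying $\Delta$ gives $\Delta^2h=\Delta h'$. The left side has derivative zero, so $\Delta h'$ is constant. Differentiating (\ref{eq:trap1}) now gives $h''=\Delta h'$. Thus $h''$ is constant, and $\ell$ is quadratic by the last step of Appendix A.1.
\qed

\end{document}
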